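# The maximal pointwise gain from an oracle scale in two-scale kernel density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract** A two-scale kernel density estimator combines the bandwidths $h$ and $ah$ so that the leading bias cancels, and Yu et al. (2022) proposed to let the scale $a$ depend on the point of estimation. We ask how much such tuning can gain over a static scale that is given its best local bandwidth. The gain is the upper limit of the ratio of exact pointwise mean squared errors, under non-random tuning with $h\to0$, maximized over all bounded densities that are continuous and positive at the point. Under mild conditions on the kernel, the gain is infinite over every static scale $a>1$, but finite over the limiting scale $a=1$. In the latter case it equals $\frac45(225/256)^{1/5}\rho^{4/5}$ whenever the variance inflation factor $\rho$ of the limiting kernel is at most $15/8$. This is $1.185$ for the Gaussian kernel and $1.289$ for the Epanechnikov kernel. These results rest on a general theorem: one kernel has a finite gain over another if and only if it is a scale mixture of the other, and the gain is then explicit. It also follows that the classical estimator has a finite gain over Richardson extrapolation with bandwidths $h<ah<bh$ exactly when $b$ is an integer power of $a$.

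**Keywords** Bias reduction · Kernel density estimation · Relative efficiency · Scale mixture · Tuning parameter selection

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are independent observations from a density $f$ on the real line. Given a kernel $K$ and a bandwidth $h$, the classical estimator of $f(x)$ is

$$\hat f_h(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{X_i-x}{h}\Big).$$

To remove the term of order $h^2$ from its bias, Schucany and Sommers (1977) introduced the two-scale estimator

$$\hat f_{a,h}(x)=\frac{\hat f_h(x)-a^{-2}\hat f_{ah}(x)}{1-a^{-2}},\qquad a>1.$$

This is again a kernel estimator. Its kernel and the two limiting cases are

$$K_a^*(z)=\frac{K(z)-a^{-3}K(z/a)}{1-a^{-2}},\qquad K_1^*(z)=\frac{3K(z)+zK'(z)}2,\qquad K_\infty^*=K. \tag{1}$$

The choice of $a$ has been studied through expansions that require four derivatives of $f$. For the Gaussian kernel, Wand and Schucany (1990) found that the asymptotic integrated error is smallest as $a\to1$, and Jones and Foster (1993) examined many related constructions. Yu et al. (2022) replaced the static scale by a scale $a_x$ that targets the mean squared error (MSE) at $x$. They likened their method to the balloon estimator, which varies the bandwidth with $x$ instead (Terrell and Scott, 1992), and they compared it numerically with the static choice $a=\sqrt2$.

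This analogy raises a question. If an estimator with a static scale is allowed its best bandwidth at $x$, how much can still be gained by tuning the scale? We look for a sharp bound over all densities, in the manner of the efficiency bound of Hodges and Lehmann (1956) for rank tests. We compare exact MSEs under non-random tuning as $n\to\infty$, and assume only that $f$ is bounded, and continuous and positive at $x$.

The answer singles out one scale. Under mild conditions on $K$, every static scale $a>1$ can be beaten by a factor $n^{1-\varepsilon}$, whereas the static scale $a=1$ can be beaten only by a constant factor. We determine this constant for every such kernel, and in closed form for a class that contains the Gaussian, Epanechnikov, biweight and triangular kernels.

Earlier comparisons of kernels are of a different kind. Cline (1988) characterized the kernels that are admissible for integrated error at a given bandwidth. Marron and Wand (1992) and Hansen (2005) compared exact integrated errors at optimal bandwidths for normal mixtures, and Hansen bounded numerically the regret of a rule for the kernel order over two-component mixtures. Hazelton (1998) and Sain and Scott (2002) showed that the exact pointwise bias can vanish at a positive bandwidth, a fact that enters our proofs. In regression, instance-wise comparisons of shrinkage methods were given by Ali et al. (2019) and Kim et al. (2026). Comparing two averaging methods through a quotient of transforms is a classical idea in summability and approximation theory (Hardy, 1949, Chapter XI; Shapiro, 1968), and we borrow it. To our knowledge, neither the criterion for a finite pointwise gain nor the sharp constants below have appeared before.

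Section 2 states the results, and Section 3 evaluates them for common kernels. Section 4 discusses their scope. The proofs are collected in the Appendix.

## 2 Two-scale kernel density estimator: the gain from tuning

Fix $x$, and let $\mathcal F$ be the set of bounded densities that are continuous and positive at $x$. We use two conditions.

(A1) $K$ is bounded and even, $\int K=1$, and $\int z^2|K(z)|\,dz<\infty$.

(A2) $K$ is absolutely continuous, $zK'(z)$ is bounded, and $\int|z|^3|K'(z)|\,dz<\infty$.

A *kernel* is any function satisfying (A1); it may take negative values. If $K$ also satisfies (A2), all the functions in (1) are kernels. For a kernel $L$, write $R(L)=\int L^2$ and $D_uL(z)=u^{-1}L(z/u)$. The estimator with kernel $L$ and bandwidth $h$ has exact error

$$\mathrm{MSE}_n(L,h)=b_L(h)^2+v_L(h)/n,$$

where

$$b_L(h)=\int L(z)\{f(x+hz)-f(x)\}\,dz,\qquad v_L(h)=\mathrm{Var}\{D_hL(X_1-x)\}.$$

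For $f\in\mathcal F$, the function $b_L$ is continuous, because dilation is continuous in $L^1$. Moreover,

$$b_L(0+)=0,\qquad b_L(\infty)=-f(x),\qquad \lim_{h\to0}hv_L(h)=f(x)R(L). \tag{2}$$

### 2.1 The gain of one kernel over another

Define the gain of a kernel $M$ over a kernel $L$ by

$$\Lambda(L,M)=\sup\ \limsup_{n\to\infty}\frac{\inf_{u>0}\mathrm{MSE}_n(L,u)}{\mathrm{MSE}_n(M,h_n)}, \tag{3}$$

where the supremum is over $f\in\mathcal F$ and non-random sequences $h_n\to0$.

We call $M$ a *scale mixture* of $L$ if $M=\int D_uL\,\nu(du)$ almost everywhere for some probability measure $\nu$ on $(0,\infty)$. In that case, put

$$S_\nu(y)=\int\sqrt{(1-y/u)_+}\ \nu(du),\qquad C(L,M)=\Big[\inf_{y>0}\Big\{S_\nu(y)^2+y\,\frac{R(M)}{R(L)}\Big\}\Big]^{-1}.$$

**Theorem 1.** *Let $L$ and $M$ be kernels.*

*(i) If $M$ is a scale mixture of $L$, then $\Lambda(L,M)=C(L,M)<\infty$.*

*(ii) Otherwise $\Lambda(L,M)=\infty$. More precisely, for every $\varepsilon>0$ there are $f\in\mathcal F$ and $h_n\to0$ for which the ratio in (3) exceeds $n^{1-\varepsilon}$ for all large $n$.*

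If $\nu$ is carried by $[1,\infty)$, then $S_\nu(y)^2\ge(1-y)_+$, and hence

$$C(L,M)\le\max\{1,R(L)/R(M)\}. \tag{4}$$

### 2.2 The gain over a static scale

Let $\rho=R(K_1^*)/R(K)$. For $1<a\le\infty$, let $\nu_a$ have density $2u^{-3}/(1-a^{-2})$ on $[1,a)$, and let $\nu_1$ be the unit mass at $1$.

**Proposition 1.** *Suppose that (A1) and (A2) hold. For $1\le a\le\infty$,*

$$K_a^*=\int D_uK_1^*\ \nu_a(du). \tag{5}$$

*The map $a\mapsto K_a^*$ is continuous from $[1,\infty]$ to $L^2$, and for $1<a<\infty$,*

$$R(K_a^*)\ge\Big(\frac{1-a^{-5/2}}{1-a^{-2}}\Big)^2R(K)\ge R(K). \tag{6}$$

*In particular, $\rho\ge25/16$.*

The gain from tuning, relative to a static scale $a_0$, is

$$G(a_0)=\sup\ \limsup_{n\to\infty}\frac{\inf_{u>0}\mathrm{MSE}_n(K_{a_0}^*,u)}{\mathrm{MSE}_n(K_{a_n}^*,h_n)}. \tag{7}$$

The supremum is over $f\in\mathcal F$ and non-random sequences $a_n\in[1,\infty]$ and $h_n\to0$. Both sequences may depend on $f$ and $x$. The denominator therefore covers an oracle scale $a_x$ combined with either a global or a local bandwidth.

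**Theorem 2.** *Suppose that (A1) and (A2) hold. Then*

$$G(1)=\sup_{1\le a<\infty}C(K_1^*,K_a^*)\le\rho .$$

*If $\rho\le15/8$, then*

$$G(1)=\Lambda(K_1^*,K)=\frac45\Big(\frac{225}{256}\Big)^{1/5}\rho^{4/5}. \tag{8}$$

*For sequences with $a_nh_n\to0$, the upper bound $G(1)$ remains valid when the infimum in (7) is restricted to $u\le\delta$, for any fixed $\delta>0$.*

**Remark 1:** The infimum in (7) includes any fixed bandwidth at which the static estimator is exactly unbiased. The last assertion shows that large bandwidths of this kind are not needed when both bandwidths of the tuned estimator tend to zero.

**Theorem 3.** *Suppose that (A1) and (A2) hold. Then $G(a_0)=\infty$ for every $a_0\in(1,\infty]$. For $1<a_0<\infty$,*

$$\Lambda(K_{a_0}^*,K_a^*)<\infty\quad\Longleftrightarrow\quad a\in\{a_0,a_0^2,a_0^3,\dots\}\cup\{\infty\}.$$

*Moreover, with $s_0=(1-a_0^{-2})\sum_{j\ge1}a_0^{-2j}(1-a_0^{-j})^{1/2}$,*

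$$\Lambda(K_{a_0}^*,K)^{-1}=\min_{k=0,1,2,\dots}\Big\{a_0^{-4k}s_0^2+a_0^k\,\frac{R(K)}{R(K_{a_0}^*)}\Big\}. \tag{9}$$

**Remark 2:** The least favourable densities that we construct have an oscillating singularity at $x$, but it can be a mild one. If $K\ge0$, Theorems 2 and 3 remain true when $\mathcal F$ is restricted to densities that are Hölder of order $\beta$, for any fixed $\beta<2$ and with unrestricted Hölder constant. This is proved at the end of the Appendix.

**Remark 3:** By (2), the leading variance of $\hat f_{a,h}(x)$ is $f(x)R(K_a^*)/(nh)$, and it stays bounded as $a\to1$. It includes the covariance of $\hat f_h(x)$ and $\hat f_{ah}(x)$, which has order $1/(nh)$. Proposition 1 of Yu et al. (2022) places this covariance in the remainder. We do not use that expansion.

### 2.3 More than two scales

For scales $1=a_1<a_2<\dots<a_k$, Richardson extrapolation gives the kernel

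$$L=\sum_{j=1}^kw_jD_{a_j}K,\qquad w_j=\prod_{i\ne j}\frac{a_i^2}{a_i^2-a_j^2}. \tag{10}$$

By (9), with two scales the classical estimator can gain only a constant factor over $L$. With more scales, this depends on an arithmetic relation between them.

**Theorem 4.** *Let $K$ satisfy (A1), and let $L$ be given by (10).*

*(i) If $a_j=a^{j-1}$ for some $a>1$, then for every $k$,*

$$\Lambda(L,K)\le\prod_{j\ge1}\Big(\frac{1+a^{-2j}}{1-a^{-2j}}\Big)^2<\infty.$$

*(ii) If $k\ge3$ and $\Lambda(L,K)<\infty$, then $a_3$ is an integer power of $a_2$. For $k=3$ the converse also holds.*

## 3 Examples

Integration by parts gives $\rho=\frac32+\int z^2K'(z)^2dz/\{4R(K)\}$. For $K\propto(1-z^2)_+^r$ this equals $\frac32+3r/\{8(2r-1)\}$, which is at most $15/8$ for all $r\ge1$. Table 1 evaluates (8).

| Kernel | $\rho$ | $G(1)$ |
|---|---|---|
| Gaussian | $27/16$ | 1.185 |
| Triweight | $69/40$ | 1.206 |
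| Biweight, triangular | $7/4$ | 1.220 |
| Epanechnikov | $15/8$ | 1.289 |

**Table 1** The maximal gain from tuning the scale, relative to the static scale $a=1$.

Three further consequences are worth recording.

(i) For the Gaussian kernel and $a_0=\sqrt2$, we have $s_0\approx0.3300$ and $R(K^*_{a_0})/R(K)\approx1.4411$. By (9), the gain of the classical estimator over this static choice is $1.246$. The gain of the scale $\sqrt3$ over it is infinite.

(ii) The classical estimator has a finite gain over extrapolation with bandwidths $(h,2h,4h)$, and an infinite gain over extrapolation with $(h,2h,3h)$.

(iii) The fourth-order kernel $L(z)=\frac{15}{32}(3-10z^2+7z^4)$ on $[-1,1]$ (Gasser et al., 1985) is $K_1^*$ for the biweight kernel, whose gain over $L$ is therefore $1.220$. The gain of the Epanechnikov kernel $M$ over $L$ is infinite. Indeed,

$$\frac{\int|z|^{it}M(z)\,dz}{\int|z|^{it}L(z)\,dz}=\frac{5+it}{5(1-it/2)}\longrightarrow-\frac25\qquad(|t|\to\infty).$$

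For a scale mixture this quotient would be $\int u^{it}\nu(du)$, whose limit, if it exists, is $\nu(\{1\})\ge0$.

## 4 Discussions

Wand and Schucany (1990) arrived at the scale $a=1$ through an expansion for smooth densities and the Gaussian kernel. Theorems 2 and 3 give a reason for this scale that requires neither: it is the only static scale whose pointwise loss against an oracle scale is bounded over $\mathcal F$.

Our results concern non-random tuning and a fixed pair $(f,x)$. They do not assert that a data-driven rule attains the oracle errors, and Devroye and Lugosi (2000) showed that oracle local bandwidths cannot in general be matched in $L^1$.

Identity (5) does have one consequence for data-driven rules. If $K_1^*$ is continuous, the mean value theorem shows that, for every sample and every finite $a$, $\hat f_{a,h}(x)=\hat f_{1,u}(x)$ for some $u\in[h,ah]$. This is an instance of the mean value theorem of Pompeiu (1946). Every variable-scale estimator is thus a balloon estimator with kernel $K_1^*$ and a random bandwidth, and $G(1)$ is the price of requiring that bandwidth to be non-random.

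For $\rho>15/8$ we have only the variational formula for $G(1)$. We also leave open the corresponding constants for integrated error with a global bandwidth.

## 5 Appendix: Technical Lemmas and Proofs

For a kernel $L$, the Mellin transform $m_L(s)=\int|z|^sL(z)\,dz$ is analytic on $-1<\operatorname{Re}s<2$, with $m_L(0)=1$. Note that $m_{D_uL}(s)=u^sm_L(s)$.

The first lemma is classical. It combines the theorem on analytic characteristic functions (Lukacs, 1970, Theorem 7.1.1) with the fact that a real endpoint of the interval of convergence of the Laplace transform of a positive measure is a singularity (Widder, 1941, Chapter II, Theorem 5b).

**Lemma 1.** *Let $F$ be analytic near an open real interval $I$, and let $c\in I$. Let $\nu$ be a positive measure on $(0,\infty)$ with $\int u^c\nu(du)<\infty$ and $\int u^{c+it}\nu(du)=F(c+it)$ for all small real $t$. Then $\int u^s\nu(du)=F(s)<\infty$ for all $s\in I$.*

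The next lemma supplies all our upper bounds.

**Lemma 2.** *Let $L$ be a kernel, $f\in\mathcal F$, $0<\delta\le\infty$ and $h_n\to0$. Let $M_n=\int D_uL\,\nu_n(du)$ be kernels, where $\nu_n$ is a probability measure with $\nu_n\{u:h_nu>\delta\}=0$. Suppose that $\inf_nR(M_n)>0$ and $h_nv_{M_n}(h_n)/R(M_n)\to f(x)$. Then*

$$\limsup_{n\to\infty}\frac{\inf_{u\le\delta}\mathrm{MSE}_n(L,u)}{\mathrm{MSE}_n(M_n,h_n)}\le\sup_nC(L,M_n).$$

*Proof.* Denote the numerator by $r_n$. By (2), $r_n\to0$. If $b_L$ vanishes at some $u\le\delta$, then $r_n=O(1/n)$, while $n\,\mathrm{MSE}_n(M_n,h_n)\ge v_{M_n}(h_n)\to\infty$. The ratio then tends to zero. We may therefore assume that $b_L$ has a constant sign on $(0,\delta]$, and consider only those $n$ with $r_n>0$.

Fix $\varepsilon\in(0,1)$ and put $V=(1+\varepsilon)f(x)R(L)$. Choose $\delta'<\delta$ such that $v_L(u)\le V/u$ for $u\le\delta'$. By continuity and (2), $|b_L|$ is bounded away from zero on $[\delta',\delta]$, so $b_L^2\ge r_n$ there for large $n$. Hence, for large $n$,

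$$|b_L(u)|\ge\Big(r_n-\frac V{nu}\Big)_+^{1/2}\qquad\text{for all }u\le\delta.$$

Put $y_n=V/(nr_nh_n)$. Since $b_L$ does not change sign,

$$|b_{M_n}(h_n)|=\int|b_L(h_nu)|\,\nu_n(du)\ge\sqrt{r_n}\,S_{\nu_n}(y_n).$$

Also, for large $n$,

$$\frac{v_{M_n}(h_n)}n\ge\frac{(1-\varepsilon)f(x)R(M_n)}{nh_n}=\frac{1-\varepsilon}{1+\varepsilon}\,r_ny_n\frac{R(M_n)}{R(L)}.$$

Thus $\mathrm{MSE}_n(M_n,h_n)\ge\frac{1-\varepsilon}{1+\varepsilon}\,r_n/C(L,M_n)$. Now let $\varepsilon\to0$. □

For the lower bounds, we construct densities whose bias near $h=0$ is prescribed and whose bias under $L$ never vanishes. Put $\psi(w)=1-e^{-w}$. Call $\gamma\in(0,2)$ *admissible* for $(L,M)$ if

(a) $m_L$ and $m_M$ are positive on $[0,\gamma]$;

(b) $m_L$ has no zero with real part $\gamma$;

(c) for some $c_0>0$ and all $u>0$, $\int L(z)\psi(|uz|^\gamma)\,dz\ge c_0\min(u^\gamma,1)$.

Arbitrarily small admissible values exist. Condition (a) holds for small $\gamma$, and (b) excludes only countably many values. Since $\psi$ is increasing and concave with $\psi(0)=0$, we have $|\psi(\theta w)-\psi(w)|\le|\theta-1|\psi(w)$. The integral in (c) is therefore at least

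$$\psi(u^\gamma)\Big\{1-\int|L(z)|\,\big||z|^\gamma-1\big|\,dz\Big\},$$

and the expression in braces tends to $1$ as $\gamma\to0$.

**Lemma 3.** *Let $\gamma$ be admissible for $(L,M)$, and let $P(w)=\sum_jp_je^{it_jw}$ be a real trigonometric polynomial with $\inf P>0$. For a kernel $N$, put*

$$P_N(w)=\sum_jp_j\frac{m_N(\gamma+it_j)}{m_L(\gamma+it_j)}e^{it_jw},$$

*so that $P_L=P$. There are $f\in\mathcal F$ and $c,c'>0$ such that, for every kernel $N$,*

$$b_N(h)=-ch^\gamma\{P_N(\log h)+o(1)\}\qquad(h\to0), \tag{11}$$

*and*

$$b_L(u)\le-c'\min(u^\gamma,1)\qquad\text{for all }u>0. \tag{12}$$

*Proof.* After multiplying $P$ by a constant, we may assume that $P\ge m_L(\gamma)$. Define the bounded real function

$$Q(w)=\sum_j\frac{p_je^{it_jw}}{m_L(\gamma+it_j)}-1 .$$

Then

$$\int N(z)|z|^\gamma\{1+Q(w+\log|z|)\}\,dz=P_N(w). \tag{13}$$

Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For $\eta>0$, set $f(x)=c$ and

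$$f(x+z)=c\big\{e^{-|z|^\gamma}-|z|^\gamma Q(\log|z|)\chi(\eta\log|z|)\big\},\qquad z\ne0. \tag{14}$$

The second term in braces vanishes for $|z|\ge e^{-1/\eta}$ and is bounded by $\|Q\|_\infty e^{-\gamma/\eta}$. For small $\eta$, a suitable $c>0$ therefore makes $f$ a member of $\mathcal F$.

The function

$$f(x)-f(x+z)-c|z|^\gamma\{1+Q(\log|z|)\}$$

is bounded by a multiple of $|z|^\gamma$, and it is $o(|z|^\gamma)$ as $z\to0$. Dominated convergence and (13) give (11).

Next, $-b_L(u)/c$ is the sum of the integral in (c) and

$$E(u)=u^\gamma\int L(z)|z|^\gamma Q(\log|uz|)\chi(\eta\log|uz|)\,dz.$$

Replacing $\chi(\eta\log|uz|)$ by $\chi(\eta\log u)$ turns $E(u)$ into $u^\gamma\chi(\eta\log u)\{P(\log u)-m_L(\gamma)\}$, which is nonnegative. The error of this replacement is at most

$$\eta u^\gamma\|Q\|_\infty\|\chi'\|_\infty\int|L(z)|\,|z|^\gamma\,\big|\log|z|\big|\,dz.$$

In addition, $|E(u)|\le\|Q\|_\infty e^{-\gamma/\eta}\int|L|$. We use the first bound for $u\le1$ and the second for $u>1$. For small $\eta$ they give $E(u)\ge-\frac12c_0\min(u^\gamma,1)$, and (12) follows. □

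**Proof of Theorem 1**

*Proof.* Fix an admissible $\gamma$. The function $F=m_M/m_L$ is analytic near $[0,\gamma]$.

(i) We have $C(L,M)<\infty$ because $S_\nu(0+)=1$. Lemma 2 with $\delta=\infty$ gives $\Lambda(L,M)\le C(L,M)$.

For the reverse inequality, note that $F(it)=\int u^{it}\nu(du)$ for small $t$. Lemma 1 gives $\int u^\gamma\nu(du)<\infty$. By Fubini's theorem, $F(s)=\int u^s\nu(du)$ on the line $\operatorname{Re}s=\gamma$, and so in Lemma 3

$$P_M(0)=\int u^\gamma P(\log u)\,\nu(du).$$

Fix $y>0$ and $\varepsilon\in(0,1)$. The function $\tau(w)=e^{-\gamma w}(1-ye^{-w})_+^{1/2}$ is continuous, tends to zero at $\pm\infty$, and satisfies $\int u^\gamma\tau(\log u)\,\nu(du)=S_\nu(y)$. Choose $W$ so large that $\tau\le\varepsilon$ outside $(-W,W)$ and $\int_{|\log u|>W}u^\gamma\nu(du)\le\varepsilon$.

Let $\tilde\tau$ be the $2W$-periodic function that equals $(\tau-\varepsilon)_+$ on $[-W,W]$. It is continuous, and $\tilde\tau\ge\tau-\varepsilon$ everywhere. Take a $2W$-periodic trigonometric polynomial $P$ with $\tilde\tau+2\varepsilon\le P\le\tilde\tau+3\varepsilon$. Then

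$$P\ge\tau+\varepsilon,\qquad 0\le P_M(0)\le S_\nu(y)+A\varepsilon,$$

where $A=\|\tau\|_\infty+3\int u^\gamma\nu(du)$ does not depend on $\varepsilon$.

Let $f$ be given by Lemma 3, and put

$$u_k=e^{-2Wk},\qquad n_k=\Big\lceil\frac{f(x)R(L)}{c^2y\,u_k^{2\gamma+1}}\Big\rceil.$$

By (2), (11) and periodicity, there is $\delta>0$ such that, for all large $k$ and all $t>0$ with $tu_k\le\delta$,

$$\mathrm{MSE}_{n_k}(L,tu_k)\ge c^2u_k^{2\gamma}\Big\{\Big(1-\frac yt\Big)_++(1-\varepsilon)\frac yt\Big\}\ge(1-\varepsilon)c^2u_k^{2\gamma}.$$

For bandwidths above $\delta$, the MSE is bounded away from zero by (12). On the other hand,

$$\mathrm{MSE}_{n_k}(M,u_k)=c^2u_k^{2\gamma}\Big\{P_M(0)^2+y\frac{R(M)}{R(L)}+o(1)\Big\}.$$

Taking a null sequence with $h_{n_k}=u_k$ for large $k$, we obtain

$$\Lambda(L,M)\ge\frac{1-\varepsilon}{\{S_\nu(y)+A\varepsilon\}^2+yR(M)/R(L)}.$$

Let $\varepsilon\to0$ and optimize over $y$.

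(ii) The function $\varphi(t)=F(\gamma+it)$ is continuous, with $\varphi(-t)=\overline{\varphi(t)}$ and $\varphi(0)>0$. Suppose that it is positive definite. By Bochner's theorem, $\varphi(t)=\int u^{\gamma+it}\nu(du)$ for some positive measure $\nu$, and Lemma 1 shows that $\nu$ has total mass $F(0)=1$. The even functions $M$ and $\int D_uL\,\nu(du)$ then have the same Mellin transform on $\operatorname{Re}s=\gamma$. They agree almost everywhere, contrary to hypothesis.

Hence $\sum_{j,l}c_j\bar c_l\varphi(t_j-t_l)<0$ for some finite families $c_j\in\mathbb C$ and $t_j\in\mathbb R$. By continuity, we may take the $t_j$ rational. Let

$$P(w)=\Big|\sum_jc_je^{it_jw}\Big|^2+\varepsilon',$$

with $\varepsilon'>0$ so small that $P_M(0)<0$. The function $P_M$ is periodic, and its mean is $\varphi(0)$ times the mean of $P$, which is positive. So $P_M$ takes both signs.

Take $f$ from Lemma 3. By (11), there is $B>1$ such that $b_M$ has a zero in $[h,Bh]$ for all small $h$. Choosing a zero $h_n$ of order $1/\log n$ gives $\mathrm{MSE}_n(M,h_n)=O(n^{-1}\log n)$. By (2) and (12), however, there is $c''>0$ such that, for large $n$,

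$$\inf_u\mathrm{MSE}_n(L,u)\ge c''n^{-2\gamma/(2\gamma+1)}.$$

Since $\gamma$ can be arbitrarily small, the claim follows. □

**Proof of Proposition 1**

*Proof.* For fixed $z$, the function $u\mapsto u^{-3}K(z/u)$ is locally absolutely continuous, with derivative $-2u^{-3}D_uK_1^*(z)$. Integrating from $1$ to $a$ gives (5).

The measures $\nu_a$ depend weakly continuously on $a\in[1,\infty]$, and $u\mapsto D_uK_1^*$ is bounded and continuous from $[1,\infty)$ to $L^2$. This gives the continuity. Inequality (6) follows from the triangle inequality and $\|D_aK\|_2=a^{-1/2}\|K\|_2$. Letting $a\to1$ gives $\rho\ge25/16$. □

The closed form (8) requires the following inequality.

**Lemma 4.** *Suppose that (A1) and (A2) hold and $\rho\le15/8$. Put $y_0=(256\rho/225)^{1/5}$. For all $a\in[1,\infty]$ and $y>0$,*

$$S_{\nu_a}(y)^2+y\frac{R(K_a^*)}{R(K_1^*)}\ge\frac{5y_0}{4\rho},$$

*with equality at $a=\infty$, $y=y_0$.*

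*Proof.* Since $25/16\le\rho\le15/8$, we have $1<y_0^2<1.355$ and $5y_0/(4\rho)<1$. For $y\ge1$, $S_{\nu_\infty}(y)=8/(15y^2)$, which gives the case of equality. By continuity in $a$ and (6), it suffices to show that, for $1<a<\infty$,

$$J(y):=S_{\nu_a}(y)^2+\frac y\rho\Big(\frac{1-a^{-5/2}}{1-a^{-2}}\Big)^2\ge\frac{5y_0}{4\rho}.$$

*Reduction.* On $[0,1]$, the function $S_{\nu_a}^2$ is an average of the concave functions $\{(1-y/u)(1-y/u')\}^{1/2}$. So $J$ is concave there, and $J(0)=1$. On $[a,\infty)$, $J$ is increasing. We may thus assume that $1\le y\le a$.

Put $p=y^2/a^2\in(0,1]$ and $d=y^2-p>0$, so that $p+d\ge1$. Define

$$g(p)=\frac{15}8\int_p^1\big(1-\sqrt q\big)^{1/2}dq=\big(1-\sqrt p\big)^{3/2}\Big(1+\frac32\sqrt p\Big),$$

$$T=\frac{(p+d)^{5/4}-p^{5/4}}d=\frac54\int_0^1(p+td)^{1/4}\,dt.$$

The substitution $q=y^2/u^2$ gives $S_{\nu_a}(y)=8g(p)/(15d)$. With $\mu=d/y_0^2$ and $\zeta=T^2/y_0$, we obtain

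$$J(y)=\frac{y_0}\rho\Big\{\frac{g(p)^2}{4\mu^2}+\zeta\Big\}.$$

There is nothing to prove if $\zeta\ge5/4$. Otherwise put $\sigma=(5-4\zeta)^{1/2}$. We must show that $g(p)\ge\mu\sigma$.

*A bound for $g$.* We claim that

$$g(p)+\frac{15}8p\sigma-\zeta^2\sigma\ge\frac5{16}\sigma(1-\sigma^2)_+^2. \tag{15}$$

If $\sigma\ge1$, the left side is nondecreasing in $p$ for fixed $\sigma$, because $g'\ge-15/8$. At $p=0$ it equals $1-\zeta^2(5-4\zeta)^{1/2}$, which is nonnegative. If $\sigma<1$, the left side is convex in $p$ and is smallest at $\sqrt p=1-\sigma^2$. Its value there is

$$\frac\sigma{16}\big\{(30-20\sigma^2+6\sigma^4)-(5-\sigma^2)^2\big\}=\frac5{16}\sigma(1-\sigma^2)^2 .$$

This proves (15).

*A bound for $T$.* By the reverse Minkowski inequality with exponent $1/4$, $T^4$ is a superadditive function of $(p,d)$. It is also homogeneous of degree one. Its values at $(0,1)$, $(1,0)$ and $(1,1)$ are $1$, $(5/4)^4>2.44$ and $(2^{5/4}-1)^4>3.6$. Therefore $T^4\ge d+2.44p$ always, and $T^4\ge d+2.6p$ when $p\le d$.

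*Conclusion.* If $p\le d$, then $\zeta^2\ge\mu+2.6p/1.355\ge\mu+\frac{15}8p$, and (15) gives $g(p)\ge\mu\sigma$.

If $p>d$, then $p>1/2$, and we have both

$$\zeta^2\ge\mu+1.8p\qquad\text{and}\qquad\zeta^2\ge\frac{1+1.44p}{1.355}>\Big(\frac98\Big)^2.$$

The second inequality gives $\sigma^2<1/2$. The right side of (15) is then at least $5\sigma/64$, which exceeds $(\frac{15}8-1.8)p\sigma$. Hence $g(p)\ge(\zeta^2-1.8p)\sigma\ge\mu\sigma$. □

**Proof of Theorem 2**

*Proof.* By Proposition 1, the kernels $K_a^*$, $1\le a\le\infty$, form a compact subset of $L^2$, are bounded in $L^1$, and satisfy $R(K_a^*)\ge R(K)$. For $f\in\mathcal F$, it follows that

$$\frac{hv_{K_a^*}(h)}{R(K_a^*)}=\frac{\int K_a^*(z)^2f(x+hz)\,dz+O(h)}{R(K_a^*)}\longrightarrow f(x)\qquad(h\to0),$$

uniformly in $a$. Lemma 2 therefore applies with $L=K_1^*$ and $M_n=K_{a_n}^*$. With $\delta=\infty$, it gives $G(1)\le\sup_aC(K_1^*,K_a^*)$. With $\delta<\infty$, it gives the last assertion of the theorem, because $\nu_{a_n}$ is carried by $[1,a_n]$.

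Theorem 1(i), applied to constant sequences $a_n$, gives the reverse inequality. The value $a=\infty$ may be omitted from the supremum, since $S_{\nu_a}(y)$ and $R(K_a^*)$ are continuous in $a$. The bound $G(1)\le\rho$ follows from (4) and (6). Finally, Lemma 4 gives (8), since $4\rho/(5y_0)=\frac45(225/256)^{1/5}\rho^{4/5}$. □

**Proof of Theorem 3**

*Proof.* We have $m_{K_a^*}=m_KH_a$, where

$$H_a(s)=\frac{1-a^{s-2}}{1-a^{-2}},\qquad H_1(s)=1-\frac s2,\qquad H_\infty(s)=1.$$

The zeros of $m_K$ are isolated. So $K_a^*$ is a scale mixture of $K_{a_0}^*$, with $a_0>1$, exactly when $H_a(it)/H_{a_0}(it)=\int u^{it}\nu(du)$ for a probability measure $\nu$. For $a=1$ the quotient is unbounded, and Theorem 1(ii) gives $G(a_0)=\infty$.

Now let $1<a_0<\infty$ and $1<a\le\infty$, and let $\delta_u$ denote the unit mass at $u$. The quotient is the transform of the finite signed measure

$$\frac{1-a_0^{-2}}{1-a^{-2}}\sum_{j\ge0}a_0^{-2j}\big(\delta_{a_0^j}-a^{-2}\delta_{aa_0^j}\big),$$

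which has total mass one. The negative terms are absent if $a=\infty$, and they all cancel if $a$ is an integer power of $a_0$. Otherwise the measure has a negative atom at $a$. Theorem 1 gives the stated equivalence.

For $a=\infty$, we have $\nu=(1-a_0^{-2})\sum_ja_0^{-2j}\delta_{a_0^j}$ and $S_\nu(a_0^k)=a_0^{-2k}s_0$. As in Lemma 4, $S_\nu^2$ is concave on $[0,1]$ and on each interval $[a_0^k,a_0^{k+1}]$. The infimum defining $C(K_{a_0}^*,K)$ may therefore be taken over $y\in\{0,1,a_0,a_0^2,\dots\}$.

By Jensen's inequality, $S_\nu(1)^2\le1-\int u^{-1}\nu(du)$ and $R(K)/R(K_{a_0}^*)\le\int u^{-1}\nu(du)$. So the value at $y=1$ is at most $1$, which is the value at $y=0$. This proves (9). □

**Proof of Theorem 4**

*Proof.* Write $m_L=m_KH$, where $H(s)=\sum_jw_ja_j^s$. Lagrange interpolation gives $H(0)=1$ and $H(2)=H(4)=\dots=H(2k-2)=0$. An exponential sum with $k$ terms has at most $k-1$ real zeros, so $H>0$ on $(-\infty,2)$. The sign of $w_j$ is $(-1)^{j-1}$.

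Let $\omega=\sum_jw_j\delta_{a_j}$, and let $*$ denote multiplicative convolution. Then

$$\lambda=w_1^{-1}\sum_{l\ge0}(\delta_1-\omega/w_1)^{*l}$$

is a locally finite signed measure on $[1,\infty)$ with $\omega*\lambda=\delta_1$. When $\operatorname{Re}s$ is sufficiently negative, $\int u^s\lambda(du)$ converges absolutely and equals $1/H(s)$.

We claim that $K$ is a scale mixture of $L$ if and only if $\lambda\ge0$. If $K=\int D_uL\,\nu(du)$, then $\int u^{it}\nu(du)=1/H(it)$ for small $t$. By Lemma 1, $\int u^s\nu(du)=1/H(s)$ for all real $s<2$, and uniqueness of Laplace transforms gives $\nu=\lambda$. Conversely, if $\lambda\ge0$, Lemma 1 shows that its total mass is $1/H(0)=1$. Then $\omega*\lambda=\delta_1$ gives $K=\int D_uL\,\lambda(du)$.

(i) Here

$$H(s)=\prod_{j=1}^{k-1}\frac{1-a^{s-2j}}{1-a^{-2j}}.$$

Its reciprocal is a power series in $a^s$ with nonnegative coefficients, so $\lambda\ge0$. Also $\|L\|_2\le\|K\|_2\sum_j|w_j|$ and $\sum_j|w_j|=\prod_{j<k}(1+a^{-2j})/(1-a^{-2j})$. Apply Theorem 1(i) and (4).

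(ii) If $a_3$ is not an integer power of $a_2$, then it is not a product of two or more of $a_2,\dots,a_k$. Hence $\lambda(\{a_3\})=-w_3/w_1^2<0$, and Theorem 1(ii) applies.

Suppose now that $k=3$ and $a_3=a_2^l$ for an integer $l\ge2$. Put $t=a_2^{s-2}$ and $B=w_3a_3^2/w_1>0$. Since $H(2)=0$,

$$\frac{H(s)}{w_1}=1-(1+B)t+Bt^l=(1-t)\{1-B(t+t^2+\dots+t^{l-1})\}.$$

The reciprocal of each factor is a power series in $t$ with nonnegative coefficients. So $\lambda\ge0$, and Theorem 1(i) applies. □

**Proof of Remark 2**

*Proof.* Let $K\ge0$, $L=K_{a_0}^*$ and $M=K_a^*$. Condition (a) holds for all $\gamma<2$, because $m_K$ and every $H_a$ are positive on $[0,2)$. For (c), put $w=|uz|^\gamma$. Integration by parts and the inequality $w\psi'(w)\le\psi(w)$ give

$$\int K_1^*(z)\psi(w)\,dz=\int K(z)\Big\{\psi(w)-\frac\gamma2w\psi'(w)\Big\}dz\ge\Big(1-\frac\gamma2\Big)\min(u^\gamma,1)\int K(z)\psi(|z|^\gamma)\,dz.$$

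By (5), the same lower bound holds for every $K_{a_0}^*$. Thus all but countably many $\gamma\in(0,2)$ are admissible.

Choose an admissible $\gamma>\max(\beta,1)$ in the proof of Theorem 1. The density (14) is smooth away from $x$, and its derivatives of orders $j=1,2$ are bounded outside a neighbourhood of $x$ and are $O(|z|^{\gamma-j})$ as $z\to0$. It is therefore Hölder of order $\gamma$, and so of order $\beta$. The lower bound in part (i) of that proof is unchanged, and the ratio in part (ii) still tends to infinity. □
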